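# On the Exact Benefit of Multiple Gossip Steps under a Fixed Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A node allowed to transmit $B$ vectors' worth of numbers can spend them on a few long gossip messages or on many short ones. Hashemi et al. argued that the error keeps falling as the number of steps $Q$ grows. We solve this allocation problem for linear compression. If only the spectral gap $\delta$ is known, the optimal deterministic contraction factor is exactly
$$\operatorname{sech}\big(2\lfloor B\rfloor_Q\operatorname{artanh}\sqrt\delta\big),$$
where $\lfloor B\rfloor_Q$ is the largest $\alpha\le B$ such that $\alpha I$ is a sum of $Q$ orthogonal projections. For $B\ge2$, any $Q\ge B+2$ already gives the whole benefit. With randomization, the optimal exponent is $\Theta(B\min\{Q\delta,\sqrt\delta\})$. If the spectrum is known, the benefit becomes unbounded: with $m$ distinct nonzero Laplacian eigenvalues, $d+m-1$ scalar steps average $d$-dimensional vectors to any accuracy. For identical nodes this count is optimal, while exact averaging takes $dm$ steps.

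## 1 Introduction

Consider $n$ nodes that cooperate over a network to solve
$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x)\Big].\tag{1}$$
A standard method alternates a local gradient step with $Q$ gossip steps. If each message contains $k$ numbers, the compression ratio is $\omega=k/d$ and the budget per iteration is $B=Q\omega$.

Hashemi et al. [1] asked how a fixed $B$ should be divided between $Q$ and $\omega$. Their experiments with DeLi-CoCo favor large $Q$. They explain this by a gossip rate of $1-\delta^2\sqrt\omega/82$ per step, which would drive the error to zero at any fixed budget as $Q\to\infty$. That rate is not valid (Remark 1). Their question remains: how much can the best algorithm gain by splitting its budget?

### 1.1 Contribution

We study all linear gossip schemes. They may use unlimited memory, mix coordinates, and compress differently at each node and step.

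1. We find the exact optimal error of deterministic schemes for every pair $(Q,\omega)$, and attain it with three vectors per node (Theorem 1).
2. For randomized schemes, including those built on independent random sparsification, we show that the optimal exponent grows linearly in $Q$ up to $Q\approx\delta^{-1/2}$ and then stops growing (Theorem 2). These two theorems determine the best error floor of the gradient–gossip iteration under the Polyak–Łojasiewicz (PL) condition (Corollary 1).
3. We construct a scheme showing that, when the spectrum is known, a budget close to one vector gives arbitrary accuracy on any network in high dimension (Theorem 3).

## 2 Significance and Related Work

### 2.1 Consensus with Compressed Communication

Without compression, Chebyshev acceleration is the optimal polynomial method for a given gap [3]. Choco-Gossip [2] allows any contractive compressor and takes $O(\omega^{-1}\delta^{-2}\log\frac1\epsilon)$ steps. The best general guarantee we know is that of Ascent-gossip [4], $O(\omega^{-1}\delta^{-1/2}\log\frac1\delta\log\frac1\epsilon)$.

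The lower bounds in [5], following [6], impose a compressor that erases messages at random. They do not limit a designer who chooses the compression, as in low-rank or scalarized gossip [7, 8]. Our bounds cover every data-independent linear choice.

Exact averaging in $m$ uncompressed steps is classical [9]. Theorem 3 turns its cost $dm$ into $d+m-1$.

| Method | Compression | $\log(1/\epsilon)$ at budget $B$ |
|---|---|---|
| Chebyshev [3] | none, $Q=B$ | $\log\cosh(Bg)$ |
| Choco-Gossip [2] | any contractive | $\Omega(B\delta^2)-O(1)$ |
| Ascent-gossip [4] | any contractive | $\Omega(B\sqrt\delta/\log\frac1\delta)-O(1)$ |
| **Theorem 1** | best deterministic linear | exactly $\log\cosh(\lfloor B\rfloor_Q\,g)$ |
| **Theorem 2** | best randomized linear | $\Theta(B\min\{Q\delta,\sqrt\delta\})$ |

*Table 1. Accuracy at a fixed budget, with $g=2\operatorname{artanh}\sqrt\delta$ and $\delta\le1/2$.*

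### 2.2 Distributed Optimization with Compressed Communication

The works [10, 11] balance gradient steps against uncompressed gossip steps. Independent compression can save communication on high-degree graphs [12] and with a server [13]. Those results use more information about the network than its gap.

Our proofs borrow from other areas. Sums of projections were studied in [14, 15], and their relation to matrix products in [16]. Lemma 4 adapts the Brascamp–Lieb finiteness argument of [17]. The matrix products in Algorithm 1 are those of paraunitary filter banks [18]. The gap between exact and approximate cost in Theorem 3 is analogous to that between rank and border rank [19]. To our knowledge, the connection of these tools to gossip budgets is new.

## 3 Preliminaries and Background

The inputs are the columns of $X\in\mathbb R^{d\times n}$. Put $J=\mathbf1\mathbf1^\top/n$ and $\bar X=XJ$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the operator norm. Projections are orthogonal.

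**Assumption 1 (Mixing Matrix).** *$W$ is symmetric, entrywise nonnegative and positive semidefinite, with $W\mathbf1=\mathbf1$. The eigenvalues of $I-W$ on $\mathbf1^\perp$ lie in $[\delta,1]$, where $0<\delta<1$.*

Without semidefiniteness, our lower bounds still hold and our algorithms can be run on $(I+W)/2$. Throughout,
$$g:=2\operatorname{artanh}\sqrt\delta,\qquad\text{so that}\qquad\cosh g=\frac{1+\delta}{1-\delta}.$$

**Assumption 2 (Linear Gossip Scheme).** *In each of $Q$ steps, node $j$ broadcasts $\mathbf m_j\in\mathbb R^k$, where $1\le k\le d$, and node $i$ receives $w_{ij}\mathbf m_j$ for every $j$. Each message and output of a node is a linear function of its input and of everything it has received. The coefficients may depend on $n$, $\delta$, the node, the step and a random seed, but not on $X$ or $W$. The output $\hat X$ always has the same average as $X$.*

The **error** of a scheme is the least $\epsilon$ such that $\mathbb E\|\hat X\|^2\le\epsilon^2\|X\|^2$ whenever $\bar X=0$ and $W$ satisfies Assumption 1.

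A scheme is **uniform** if all nodes have the same coefficients and use only the sums $\sum_jw_{ij}\mathbf m_j$. All our algorithms are uniform. By Lemma 1(b), they satisfy $\mathbb E\|\hat X-\bar X\|^2\le\epsilon^2\|X-\bar X\|^2$ for every input.

Choco-Gossip with $\mathrm{rand}(\omega)$ and a fixed stepsize satisfies Assumption 2, with shared or independent masks. Top-$k$ and qsgd are nonlinear and are not covered.

Let $\mathcal K_Q$ be the set of $\alpha$ for which $\alpha I$ is a sum of $Q$ projections on some nonzero Hilbert space.

**Fact 1** (Kruglyak, Rabanovich and Samoĭlenko [14]). *We have $\mathcal K_1=\{0,1\}$, $\mathcal K_2=\{0,1,2\}$ and $\mathcal K_3=\{0,1,\frac32,2,3\}$. For $Q\ge4$,*
$$\mathcal K_Q=\{\alpha_j\}_{j\ge0}\cup[\beta,Q-\beta]\cup\{Q-\alpha_j\}_{j\ge0},\qquad\beta=\tfrac12\big(Q-\sqrt{Q^2-4Q}\big),$$
*where the sequence $\alpha_0=0$, $\alpha_1=1$, $\alpha_{j+2}=1+1/(Q-1-\alpha_j)$ increases to $\beta$.*

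Define the **usable budget**
$$\lfloor B\rfloor_Q:=\max\{\alpha\in\mathcal K_Q:\alpha\le B\}.$$
It is right-continuous in $B$, because $\mathcal K_Q$ is closed.

## 4 Compressed Decentralized Learning

We keep the outer iteration of [1],
$$X_{t+1}=\mathrm{Gossip}\big(X_t-\eta\nabla F(X_t)\big),\tag{2}$$
where column $i$ of $\nabla F(X)$ is $\nabla f_i(\mathbf x_i)$. Each call to the gossip routine starts afresh.

Our routine is specified by projections $\Pi_1,\dots,\Pi_Q$ on $\mathbb R^d$ of rank at most $k$. Put
$$z^{\Pi}:=I-\Pi+z\Pi,\qquad\Theta(z):=z^{\Pi_Q}\cdots z^{\Pi_1},\qquad\widetilde W:=\tfrac2{1-\delta}W-I.$$

> **Algorithm 1: Fractional Chebyshev Gossip**
>
> 1. **Input:** $X$. Set $Z=S=0$.
> 2. **For** $q=1,\dots,Q$:
>    - $M\leftarrow\Pi_q(X+S-Z)$ (compress)
>    - $S\leftarrow S+M\widetilde W$ (exchange messages)
>    - $X\leftarrow(I-\Pi_q)X+\Pi_q(S-Z)$
>    - $Z\leftarrow Z+M$
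> 3. **Output:** $\hat X=2\big(\Theta(e^g)+\Theta(e^{-g})\big)^{-1}X$.

Each column of $M$ is sent as its coordinates in a fixed basis of the range of $\Pi_q$. When every $\Pi_q=I$, this is Chebyshev gossip.

**Remark 1.** The rate $1-\delta^2\sqrt\omega/82$, asserted in the proof of Lemma 3 of the November 2020 version of [1], fails for $\mathrm{rand}(\omega)$. Take an input with a single nonzero entry. With probability $(1-\omega)^Q$, its owner never transmits that coordinate and nothing changes. This contradicts the asserted rate for large $Q$ whenever $\sqrt\omega<\delta^2/82$.

**Practical Considerations.** The projections are chosen offline. If $\omega=k_0/d_0$ in lowest terms, Theorem 1 shows that working on blocks of $d_0$ coordinates loses nothing. In general we prove that optimal projections exist without giving a formula. Section 6 gives them in the smallest case with a fractional gain.

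## 5 Convergence Analysis

Write $B_n:=\frac n{n-1}B$ for $n\ge2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For suitable projections, Algorithm 1 has error at most $\operatorname{sech}(\lfloor B\rfloor_Q\,g)$ for every $n$.*

*(b) Every deterministic scheme on $n$ nodes has error at least $\operatorname{sech}(\lfloor B_n\rfloor_Q\,g)$.*

*Hence the least error that deterministic schemes can guarantee for all network sizes is exactly*
$$\operatorname{sech}\big(\lfloor Q\omega\rfloor_Q\,g\big).$$

### 5.1 Discussion

At a fixed budget, $Q$ matters only through $\lfloor B\rfloor_Q$, which lies between $\lfloor B\rfloor$ and $B$. If $B$ is an integer, splitting gains nothing over uncompressed Chebyshev gossip.

For other $B>1$, extra steps recover the fractional part of the budget. By Fact 1, recovery is complete once $Q\ge B^2/(B-1)$. For $B\ge2$, it suffices that $Q\ge B+2$. For example, with $B=1.7$ and $Q=2,3,4,5$, the usable budgets are $1,\frac32,\frac53,1.7$.

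**1. Effect of Randomization.** With random compression, splitting a small budget gives a much larger gain.

**Theorem 2.** *Every randomized scheme on $n$ nodes has error satisfying*
$$\epsilon^2\ge1-\tanh(Qg)\tanh(B_ng).\tag{3}$$
*This also holds for random message lengths, if each node sends at most $Bd$ numbers in expectation. Conversely, for each integer $1\le r\le Q$, some uniform scheme has*
$$\epsilon^2\le\big(1-\omega\tanh^2(rg)\big)^{\lfloor Q/r\rfloor}.\tag{4}$$
*For $\delta\le1/2$, the optimal error therefore satisfies, with absolute constants,*
$$\log(1/\epsilon)=\Theta\big(B\min\{Q\delta,\sqrt\delta\}\big).$$

The trend proposed in [1] is thus correct up to $Q\approx\delta^{-1/2}$. No number of steps brings $\epsilon^2$ below $1-\tanh(B_ng)$.

As $n\to\infty$, bound (3) is exact for $\omega=1$. If $Qg\to0$ and $n\to\infty$, then for any $\omega$ both (3) and (4) with $r=Q$ equal $1-(1+o(1))BQg^2$.

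**2. Error Floor under the PL Condition.** Suppose each $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f\|^2\ge2\mu(f-f^*)$. Put $\kappa=L/\mu$. Let $\Delta^2$ be the supremum of $\frac1n\sum_i\|\nabla f_i(\mathbf x^*)\|^2$ over minimizers of (1).

**Corollary 1.** *Run (2) from a common point $\mathbf x_0$, with $\eta=1/L$ and a uniform scheme of error $\epsilon\le1/(5\kappa)$. Then*
$$\frac1n\sum_i\mathbb Ef(\mathbf x_{T,i})-f^*\le\Big(1-\frac1{4\kappa}\Big)^T\big(f(\mathbf x_0)-f^*\big)+\frac{24\epsilon^2\Delta^2}\mu.$$
*For any scheme of error $\epsilon$ and any $T\ge1$, the worst case of the left side at a given $\Delta$ is at least $\epsilon^2\Delta^2/(2L)$.*

Once the budget permits $\epsilon\le1/(5\kappa)$, Theorems 1 and 2 therefore determine the best floor of (2), up to factors depending only on $L$ and $\mu$.

**3. Knowledge of the Spectrum.** Suppose the nonzero eigenvalues of $I-W$ are known to lie in a nonempty compact set $\Sigma\subseteq[\delta,1]$. Let $E_d(Q)$ be the infimum of the error over uniform deterministic schemes with $Q$ scalar steps, so that $B=Q/d$. In particular,
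$$E_1(r)=\inf\Big\{\max_\Sigma|p|:\ \deg p\le r,\ p(0)=1\Big\}.$$

**Theorem 3.** *For $Q\ge d$,*
$$E_1(Q)^{1/d}\le E_d(Q)\le\frac{22B}\delta\,E_1(Q-d+1)^{1/d}.\tag{5}$$
*If $\Sigma$ has $m$ elements, then $E_d(Q)=0$ if and only if $Q\ge d+m-1$. Error zero is attained if and only if $Q\ge dm$.*

On a ring, $m=\lfloor n/2\rfloor$. Uniform schemes with full-length messages need budget $m$ for arbitrary accuracy, because their transfer polynomials have degree at most $B$. Scalar messages need only $1+(m-1)/d$.

This saving counts real numbers. The construction amplifies rounding errors exponentially in $d$, so we claim no saving in bits.

### 5.2 Proof Outline

*Degree.* On a one-parameter family of networks, a scheme is a matrix polynomial. All its minors have degree at most the number of transmitted scalars. Logarithmic potentials turn this into lower bounds on its singular values.

*An underserved subspace.* We perturb a scheme so that its $Q$ steps decouple. A Brascamp–Lieb argument then finds a subspace of inputs that receives at most the usable budget per dimension.

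*Attainment.* Algorithm 1 computes a matrix analogue of $\frac12(z^B+z^{-B})$. We choose its projections to maximize the least singular value of $\Theta(e^g)$.

## 6 Verifying the Theory

The following instance can be checked by hand. Take $d=2$, $k=1$, $Q=3$ and $\delta=9/25$, so that $e^g=4$. A deterministic method that treats the two coordinates separately gives one of them at most one step. Its error is at least $\operatorname{sech}g=8/17$.

Instead, let $\Pi_1,\Pi_2$ project onto lines at an angle $\phi$ with $\cos\phi=2/5$. The matrix $4^{\Pi_2}4^{\Pi_1}$ has determinant $16$ and squared Frobenius norm $32+225\cos^2\phi=68$. Its singular values are therefore $8$ and $2$.

Let $\Pi_3$ project onto the left singular vector for the value $2$. Then $\Theta(4)$ is $8$ times an orthogonal matrix. By Lemma 7, the error is at most
$$\frac2{8+1/8}=\frac{16}{65}=\operatorname{sech}\big(\tfrac32g\big).$$

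## 7 Conclusion

For linear compression with only the gap known, the benefit of multiple gossip steps saturates. We determined it exactly for deterministic schemes, and up to constants in the exponent for randomized ones. With a known spectrum, splitting can remove the dependence of the budget on the network as $d$ grows.

The exact randomized optimum remains open. Our lower bounds do not cover data-dependent compressors or node-specific coefficients tuned to a known $W$.

## A. Proofs

We use two further published results.

**Fact 2** [15]. *If $2k<d$ and $Q\ge\lceil d/k\rceil+2$, then some $Q$ rank-$k$ projections on $\mathbb C^d$ sum to $(Qk/d)I$.*

**Fact 3** ([16], extending a theorem of Klyachko). *For $\mathbf a_1,\dots,\mathbf a_r\in\mathbb R^d$, the following are equivalent:*

- *some Hermitian matrices with spectra $\mathbf a_j$ sum to zero;*
- *some real symmetric matrices with spectra $\mathbf a_j$ sum to zero;*
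- *some real matrices with singular values $e^{\mathbf a_j}$ have product $I$.*

We also use the substitution
$$\xi:=\frac{1+\delta-2\lambda}{1-\delta}=\frac{z+z^{-1}}2.$$
The circle $z=e^{i\theta}$ corresponds to $\lambda\in[\delta,1]$, and $z=e^{-g}$ corresponds to $\lambda=0$. Let $\langle\cdot\rangle$ denote the average over the circle under the Poisson measure of the point $e^{-g}$. This measure is even in $\theta$.

If $h(\lambda)$ is a polynomial of degree at most $r$, then $z^rh$ is a polynomial in $z$. Subharmonicity of $\log|z^rh|$ gives
$$\log|h(0)|\le rg+\langle\log|h|\rangle.\tag{6}$$

### A.1. Proof of the Exact Rate

A *transfer matrix of type $(Q,k',d')$* is a real matrix polynomial
$$P(\lambda)=D+\lambda V(I-\lambda A)^{-1}U$$
with $d'$ columns, where $D^\top D=I$ and $A$ is strictly block lower triangular with $Q$ blocks of size $k'$. Since $A^Q=0$, its degree is at most $Q$.

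**Lemma 1.** *(a) A scheme of error $\epsilon$ on $n$ nodes yields, for each seed, a transfer matrix of type $(Q,nk,(n-1)d)$. These satisfy $\mathbb E\|P(\lambda)\mathbf v\|^2\le\epsilon^2\|\mathbf v\|^2$ for all $\mathbf v$ and all $\lambda\in[\delta,1]$.*

*(b) A uniform scheme has, for each seed, a square transfer matrix of type $(Q,k,d)$ with $P(0)=I$, such that $\hat X\mathbf u=P(\lambda)X\mathbf u$ whenever $(I-W)\mathbf u=\lambda\mathbf u$.*

*Proof.* (a) For $\lambda\in[\delta,1]$, the matrix $W_\lambda=I-\lambda(I-J)$ satisfies Assumption 1. On it, node $i$ receives $\lambda\mathbf m_j/n$ for $j\ne i$, and $\mathbf m_i-\lambda(1-1/n)\mathbf m_i$. By induction, everything it computes is a fixed linear function of its input and of $\lambda$ times earlier messages.

Stacking all inputs, messages and outputs gives
$$\mathbf m=U\mathbf x+\lambda A\mathbf m,\qquad\hat{\mathbf x}=D\mathbf x+\lambda V\mathbf m,$$
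where $D$ is block diagonal over the nodes. Preservation of the average is a polynomial identity in $\lambda$, so it also holds at $\lambda=0$. This forces $D=I$. Now restrict to inputs of mean zero, written in an orthonormal basis.

(b) Nodes know their own messages $M$, so receiving $MW$ is equivalent to receiving $M(I-W)$. Multiply every update on the right by $\mathbf u$. Taking $\mathbf u=\mathbf1$ gives $P(0)=I$. ∎

Call $(\mathcal S,\mathcal T)$ an *invariant pair* if $\mathcal S\ne0$ and $\mathcal T$ are subspaces with $U\mathcal S\subseteq\mathcal T$ and $A\mathcal T\subseteq\mathcal T$. Let $P_{\mathcal S}$ be the restriction of $P$ to $\mathcal S$ in an orthonormal basis. Lemmas 2 and 3 do not need the blocks of $A$ to have equal size. The first is the standard bound on McMillan degree.

**Lemma 2.** *For an invariant pair, every minor of $P_{\mathcal S}$ has degree at most $\dim\mathcal T$.*

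*Proof.* A square submatrix has the form $D'+\lambda V'(I-\lambda A')^{-1}U'$, where $A'=A|_{\mathcal T}$ is nilpotent. Since $\det(I-\lambda A')=1$, its determinant equals
$$\det\begin{pmatrix}I-\lambda A'&U'\\-\lambda V'&D'\end{pmatrix}.$$
Only $\dim\mathcal T$ columns involve $\lambda$, and they are affine in it. ∎

**Lemma 3.** *For an invariant pair, put $a=\dim\mathcal S$ and $\tau=g\dim\mathcal T/a$. Then*

*(a) $\max_{\lambda\in[\delta,1]}\|P_{\mathcal S}(\lambda)\|_2\ge\operatorname{sech}\tau$;*

*(b) $\langle\|P_{\mathcal S}\|^2\rangle\ge a(1-\tanh\tau)$.*

*Proof.* Let $\sigma_1(\lambda),\dots,\sigma_a(\lambda)$ be the singular values of $P_{\mathcal S}(\lambda)$. For real $s$, the Cauchy–Binet formula writes $\det(P_{\mathcal S}^\top P_{\mathcal S}-s^2I)$ as a linear combination of squared minors. Its degree is therefore at most $2\dim\mathcal T$, and its value at $0$ is $(1-s^2)^a$. By (6),
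$$a\log|1-s^2|\le2a\tau+\Big\langle\sum_j\log|\sigma_j^2-s^2|\Big\rangle.$$
Integrate against an even probability density $\varrho$ on $[-R,R]$. The logarithms are bounded above, so the integrals may be interchanged. With $\psi(w)=\int\log|w-s|\,\varrho(s)\,ds$, we obtain
$$a\psi(1)\le a\tau+\Big\langle\sum_j\psi(\sigma_j)\Big\rangle.\tag{7}$$

For $w\ge0$, let $t=\operatorname{arccosh}\max\{1,w/R\}$. The arcsine and semicircle densities have the classical potentials [20]
$$\psi_{\rm arc}(w)=\log\tfrac R2+t,\qquad\psi_{\rm sc}(w)=\log\tfrac R2-\tfrac12+\frac{w^2}{R^2}-(\sinh t\cosh t-t).$$

(a) If $R\in(0,1)$ bounds every $\sigma_j$ on $[\delta,1]$, then (7) with $\psi_{\rm arc}$ gives $\operatorname{arccosh}(1/R)\le\tau$.

(b) Use $\psi_{\rm sc}$ with $R=\operatorname{sech}\tau$. Since $\sinh t\cosh t\ge t$, inequality (7) gives
$$a(\cosh^2\tau-\sinh\tau\cosh\tau+\tau)\le a\tau+\cosh^2\tau\,\langle\|P_{\mathcal S}\|^2\rangle.$$
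Cancel $a\tau$ and divide by $\cosh^2\tau$. ∎

We next look for an invariant pair with small $\dim\mathcal T/\dim\mathcal S$. Define
$$\Lambda(Q,k,d):=\max\ \lambda_{\min}(\Pi_1+\dots+\Pi_Q),$$
where the maximum is over projections on $\mathbb R^d$ of rank at most $k$.

**Lemma 4.** *For any linear maps $U_1,\dots,U_Q$ on $\mathbb R^d$ of rank at most $k$, some subspace $\mathcal S\ne0$ satisfies*
$$\sum_q\dim U_q\mathcal S\le\Lambda(Q,k,d)\dim\mathcal S.$$

*Proof.* Let $c$ be the least value of $\sum_q\dim U_q\mathcal S/\dim\mathcal S$. Discard zero maps and regard each remaining $U_q$ as a surjection. We claim that
$$\Phi_c(M):=\sum_q\log\det(U_qMU_q^\top)-c\log\det M$$
is bounded below on $\{M\succeq I\}$.

Fix an ordered orthonormal basis $\mathbf u_1,\dots,\mathbf u_d$. Let $I_q$ consist of those $j$ for which $U_q\mathbf u_j$ lies outside the span of its predecessors. The minor $\det(U_q\mathbf u_j)_{j\in I_q}$ is nonzero. By the definition of $c$,
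$$\sum_q|I_q\cap\{1,\dots,s\}|\ge cs\quad\text{for every }s.$$
For $m_1\ge\dots\ge m_d\ge1$, summation by parts now gives
$$\sum_q\sum_{j\in I_q}\log m_j\ge c\sum_j\log m_j.$$
By Cauchy–Binet, the matrix $M=\sum_jm_j\mathbf u_j\mathbf u_j^\top$ therefore satisfies
$$\Phi_c(M)\ge2\sum_q\log\big|\det(U_q\mathbf u_j)_{j\in I_q}\big|.$$
The same sets $I_q$ give a uniform lower bound for all nearby bases. Compactness of the orthogonal group proves the claim.

For $c'<c$, the function $\Phi_{c'}=\Phi_c+(c-c')\log\det M$ is thus coercive on $\{M\succeq I\}$ and has a minimizer $M$. Its derivative in every direction $\mathbf v\mathbf v^\top$ is nonnegative, which gives
$$\sum_qM^{1/2}U_q^\top(U_qMU_q^\top)^{-1}U_qM^{1/2}\succeq c'I.$$
Each summand is a projection of rank at most $k$. Hence $\Lambda\ge c'$ for every $c'<c$. ∎

**Lemma 5.** *Every transfer matrix of type $(Q,k,d)$ has an invariant pair with $\dim\mathcal T\le\Lambda(Q,k,d)\dim\mathcal S$.*

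*Proof.* For $h>0$, put $A_h=A+h\operatorname{diag}(I_k,2I_k,\dots,QI_k)$. Block triangularity gives $\prod_q(A_h-qhI)=0$. Hence $A_h$ is diagonalizable, with $Q$ eigenspaces of dimension $k$.

Decompose $U=\sum_qU_q$ along these eigenspaces, and let $\mathcal S_h$ be given by Lemma 4. The space $\mathcal T_h=\bigoplus_qU_q\mathcal S_h$ is $A_h$-invariant and contains $U\mathcal S_h$. Its dimension is at most $\Lambda\dim\mathcal S_h$.

By compactness of Grassmannians, along some sequence $h\to0$ both subspaces have constant dimension and converge. The inclusions pass to the limit. ∎

**Lemma 6.** $\Lambda(Q,k,d)=\lfloor Qk/d\rfloor_Q$.

*Proof.* Both sides equal $Q$ if $k\ge d$, so assume $k<d$.

*Upper bound.* Taking traces gives $\Lambda\le Qk/d$. It remains to show $\Lambda\in\mathcal K_Q$.

For $p>0$, choose projections minimizing $\operatorname{tr}e^{-pH}$, where $H=\sum_q\Pi_q$. Then $\lambda_{\min}(H)\ge\Lambda-(\log d)/p$. Stationarity under rotations of $\Pi_q$ gives $[\Pi_q,e^{-pH}]=0$, so every $\Pi_q$ commutes with $H$.

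Take a limit point as $p\to\infty$ and restrict to the lowest eigenspace of $H$. There, $Q$ projections sum to $\Lambda I$.

*Lower bound.* Call $(k,d)$ *tight* if $Q$ rank-$k$ projections on $\mathbb R^d$ sum to $\alpha I$, and call $\alpha=Qk/d$ its slope. As in [14, 15], consider the involutions
$$\mathsf C(k,d)=(d-k,d),\qquad\mathsf N(k,d)=(k,Qk-d).$$
They belong to $GL_2(\mathbb Z)$ and send the slope to $Q-\alpha$ and $\alpha/(\alpha-1)$, respectively.

Taking complementary projections shows that $\mathsf C$ preserves tightness. So does $\mathsf N$ when $\alpha>1$. Indeed, let $G$ be the Gram matrix of orthonormal bases of the $Q$ ranges. Then $(\alpha I-G)/(\alpha-1)$ has identity diagonal blocks and is a multiple of a projection of rank $Qk-d$. It is the Gram matrix of a tight system in that dimension.

Suppose first that $Q\ge4$ and the slope lies in $[\beta,Q-\beta]$. Both involutions preserve this interval. Apply $\mathsf C$ when the slope exceeds $Q/2$, and $\mathsf N$ when it is below $2$. Each application decreases $k+d$, so we reach a pair with slope in $[2,Q/2]$.

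For that pair, $2k\le d$ and $Q\ge2d/k\ge d/k+2$. If $2k<d$, it is tight by Facts 2 and 3. If $2k=d$, take $k$ copies of $Q$ equally spaced lines in the plane. Reversing the involutions shows that the original pair is tight.

For the other slopes, still with $Q\ge4$, put
$$v_0=(0,1),\qquad v_1=(1,Q),\qquad v_{j+2}=\mathsf N\mathsf Cv_j.$$
The pair $v_j$ is tight with slope $\alpha_j$, and $\mathsf Cv_j$ is tight with slope $Q-\alpha_j$. Since $v_2=(1,Q-1)$, consecutive pairs in either sequence form a basis of $\mathbb Z^2$.

Any $(k,d)$ whose slope lies between two consecutive slopes is therefore a nonnegative integer combination of the two pairs. The corresponding direct sum has least eigenvalue at least the smaller slope, as required.

For $Q\le3$, the same argument applies to these lists of tight pairs:

- $Q=1$: $(0,1),(1,1)$;
- $Q=2$: $(0,1),(1,2),(1,1)$;
- $Q=3$: $(0,1),(1,3),(1,2),(2,3),(1,1)$. ∎

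**Lemma 7.** *Algorithm 1 preserves the average. If all singular values of $\Theta(e^g)$ are at least $e^\tau$, where $\tau\ge0$, its error is at most $\operatorname{sech}\tau$.*

*Proof.* The identity $S=Z\widetilde W$ holds after every step. Multiply the variables on the right by an eigenvector of $I-W$ with eigenvalue $\lambda$, and keep their names. Then $S=\xi Z$. On the range of $\Pi_q$, step $q$ is
$$Z^+=X+\xi Z,\qquad X^+=\xi X+(\xi^2-1)Z.$$
On the kernel it changes nothing.

Put $y=(z-z^{-1})/2$, so that $y^2=\xi^2-1$ and $\xi\pm y=z^{\pm1}$. Then
$$X^+\pm yZ^+=(z^{\pm1})^{\Pi_q}(X\pm yZ).$$
Since $Z$ starts at zero, the transfer matrix is
$$P(\lambda)=C^{-1}\,\frac{\Theta(z)+\Theta(z^{-1})}2,\qquad C:=\frac{\Theta(e^g)+\Theta(e^{-g})}2.$$

We have $\Theta(e^{-g})=\Theta(e^g)^{-\top}$. If $\Theta(e^g)$ has singular values $e^{t_j}$, then $C$ has singular values $\cosh t_j$. Thus $C$ is invertible, $P(0)=I$, and $\|C^{-1}\|_2\le\operatorname{sech}\tau$. For $\lambda\in[\delta,1]$, both $\Theta(z^{\pm1})$ are unitary, so $\|P(\lambda)\|_2\le\operatorname{sech}\tau$. ∎

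#### A.1.1 Proof of Theorem 1

(a) By Lemma 6, there are projections $\Pi'_q$ of rank at most $k$ with $H=\sum_q\Pi'_q\succeq\lfloor B\rfloor_QI$. Apply Fact 3 to the spectra of $g\Pi'_Q,\dots,g\Pi'_1,-gH$. It gives real matrices $G_q$ with the singular values of $e^{g\Pi'_q}$, such that $G_Q\cdots G_1$ has the singular values of $e^{gH}$.

Take polar decompositions and move all orthogonal factors to the left. This gives
$$G_Q\cdots G_1=O\,e^{g\Pi_Q}\cdots e^{g\Pi_1}=O\,\Theta(e^g),$$
where $O$ is orthogonal and each $\Pi_q$ is a projection of rank at most $k$. Apply Lemma 7 with $\tau=\lfloor B\rfloor_Q\,g$.

(b) Take the transfer matrix from Lemma 1(a). Lemmas 5 and 6 give an invariant pair with $\dim\mathcal T/\dim\mathcal S\le\lfloor B_n\rfloor_Q$. Apply Lemma 3(a).

The final claim follows by letting $n\to\infty$ and using right-continuity. ∎

### A.2. Proof of the Randomized Rate

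*Proof of (3).* Take $P$ from Lemma 1(a), assume $\epsilon<\infty$, and put
$$\varphi(\lambda):=\epsilon^2-\frac{\mathbb E\|P(\lambda)\|^2}{(n-1)d}.$$
By interpolation, the coefficients of $P$ have finite second moments. So $\varphi$ is a polynomial of degree at most $2Q$. It is nonnegative on $[\delta,1]$, and $\varphi(0)=-\gamma$ with $\gamma:=1-\epsilon^2$.

Apply Lemma 3(b) with $\mathcal S$ and $\mathcal T$ the whole spaces. Here $\dim\mathcal T$ is the total number of transmitted scalars, whose expectation is at most $nBd$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$\langle\varphi\rangle\le\tanh(B_ng)-\gamma.\tag{8}$$

By the Markov–Lukács theorem [21], a polynomial of degree at most $2Q$ that is nonnegative for $\xi\in[-1,1]$ can be written as
$$\varphi=u(\xi)^2+(1-\xi^2)v(\xi)^2,$$
with $u,v$ real and $\deg v\le Q-1$. Put $w(z)=\frac12(z-z^{-1})v(\xi)$. Then $\gamma\le w(e^{-g})^2$. On the circle, $|w|^2\le\varphi$ and $w$ is odd in $\theta$.

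Since $z^Qw$ is a polynomial, the Poisson formula gives
$$e^{-Qg}w(e^{-g})=\langle e^{iQ\theta}w\rangle=\langle i\sin(Q\theta)\,w\rangle.$$
Also $\langle\sin^2Q\theta\rangle=(1-e^{-2Qg})/2$. By Cauchy–Schwarz and (8),
$$\gamma\le\tfrac12(e^{2Qg}-1)\big(\tanh(B_ng)-\gamma\big).$$
This rearranges to (3).

*Proof of (4).* Repeat the following independently $\lfloor Q/r\rfloor$ times. Draw a common uniformly random set of $k$ coordinates, and run $r$ Chebyshev steps on them. In each disagreement mode, a coordinate is selected with probability $\omega$. It is then multiplied by a number of modulus at most $\operatorname{sech}(rg)$. Each repetition therefore multiplies its expected square by at most $1-\omega\tanh^2(rg)$.

*The exponent.* For $\delta\le1/2$, we have $g=\Theta(\sqrt\delta)$. Take $r=\min\{Q,\lceil1/g\rceil\}$ in (4). Then $rg=O(1)$ and $\lfloor Q/r\rfloor\ge Q/(2r)$, so $\log(1/\epsilon)=\Omega(Brg^2)$.

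Conversely, (3) gives $\log(1/\epsilon)=O(BQg^2)$ when $Qg\le1$. In all cases it gives $\epsilon^2\ge1-\tanh(B_ng)\ge e^{-4Bg}$. This proves Theorem 2. ∎

### A.3. Proof of Convergence under the PL Condition

Put $r_t=f(\bar{\mathbf x}_t)-f^*$ and $e_t^2=\|X_t-\bar X_t\|^2/n$. The average takes a gradient step whose gradient error is at most $Le_t$. Smoothness and the PL condition give
$$r_{t+1}\le(1-1/\kappa)r_t+\tfrac L2e_t^2.$$

The PL condition also places $\bar{\mathbf x}_t$ within distance $\sqrt{2r_t/\mu}$ of a minimizer [22]. The root-mean-square disagreement after the gradient step is therefore at most $2e_t+\sqrt{2r_t/\mu}+\Delta/L$. Conditionally on $X_t$,
$$\mathbb Ee_{t+1}^2\le3\epsilon^2\big(4e_t^2+2r_t/\mu+\Delta^2/L^2\big).$$

Let $\Psi_t=\mathbb E(r_t+2Le_t^2)$. For $\epsilon\le1/(5\kappa)$, both $1-1/\kappa+12\epsilon^2\kappa$ and $\frac14+12\epsilon^2$ are at most $1-\frac1{4\kappa}$. Hence
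$$\Psi_{t+1}\le\Big(1-\frac1{4\kappa}\Big)\Psi_t+\frac{6\epsilon^2\Delta^2}L.$$
Iterate, and use $\frac1n\sum_if(\mathbf x_{T,i})-f^*\le r_T+\frac L2e_T^2$.

For the lower bound, take $f_i(\mathbf x)=\frac L2\|\mathbf x-\mathbf y_i\|^2$ with $\sum_i\mathbf y_i=0$. Every gradient step returns $Y=[\mathbf y_1,\dots,\mathbf y_n]$. The expected suboptimality is $\frac L{2n}\mathbb E\|\hat Y\|^2$, while $\Delta^2=\frac{L^2}n\|Y\|^2$. Taking the supremum over $Y$ and $W$ proves Corollary 1. ∎

### A.4. Proof for a Known Spectrum

By Lemma 1(b), the error of a uniform deterministic scheme is $\max_\Sigma\|P\|_2$.

*Lower bound in (5).* By Lemma 2, $\det P$ has degree at most $Q$. It equals $1$ at $0$, and $|\det P|\le\|P\|_2^d$.

*Upper bound in (5).* Let $r=Q-d+1$ and $p(\lambda)=\prod_{j=1}^r(1-b_j\lambda)$. Moving each $b_j\in\mathbb C$ to the nearest point of $[1,1/\delta]$ does not increase $|p|$ on $[\delta,1]$. So $E_1(r)$ is attained by some $p$ with all $b_j\in[1,1/\delta]$.

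Fix $\epsilon\in(0,1]$ with $\epsilon\ge22B\delta^{-1}E_1(r)^{1/d}$. If there is no such $\epsilon$, doing nothing proves the bound. Put $c=4/(\delta\epsilon)$.

For $1\le s\le d$, let $a_s$ be the Taylor polynomial of $1/p$ at $0$ of degree $s-1$. Define a polynomial $h_s$ of degree at most $r-1$ by
$$1-\lambda^sh_s=p\,a_s.$$

Let $x_s\in\mathbb R^n$ collect coordinate $s$ of all inputs. The scheme computes
$$y_0=-\sum_{s=1}^d(-c)^{-s}h_s(I-W)\,x_s,\qquad y_t=x_t-c(I-W)y_{t-1}\quad(1\le t\le d),$$
and outputs $y_1,\dots,y_d$. It preserves the average. Collecting powers of $I-W$ and using Horner's rule computes $y_0$ in $r-1$ scalar steps. The recursion takes $d$ more, for a total of $Q$.

Now work in a mode $\lambda\in\Sigma$, where the $x_s$ and $y_t$ are scalars and $c\lambda\ge4$. Normalize $\sum_sx_s^2=1$. The sequence
$$y_t^*=-\sum_{s>t}(-c\lambda)^{t-s}x_s$$
satisfies the same recursion, and
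$$\|(y_1^*,\dots,y_d^*)\|\le\frac1{c\lambda-1}\le\frac\epsilon3.$$

The difference is $y_t-y_t^*=(-c\lambda)^t(y_0-y_0^*)$, where
$$y_0-y_0^*=p(\lambda)\sum_s(-c\lambda)^{-s}a_s(\lambda)x_s.$$
Comparing coefficients with $(1-\lambda/\delta)^{-r}$ gives
$$|a_s(\lambda)|\le\binom{r+s-1}{s-1}(\lambda/\delta)^{s-1}\le\binom Q{d-1}(\lambda/\delta)^{s-1}.$$
Sum the geometric series in $s$ and in $t$, and use $\binom Q{d-1}\le(eB)^d$. This yields
$$\|(y_t-y_t^*)_{t=1}^d\|\le4c^{d-1}(eB)^dE_1(r)\le\epsilon\,(ceB)^dE_1(r)\le\epsilon\Big(\frac{4e}{22}\Big)^d\le\frac\epsilon2.$$
The total error is at most $\epsilon$.

*Finite spectra.* Let $|\Sigma|=m$. Since $E_1(m)=0$, bound (5) gives $E_d(Q)=0$ for $Q\ge d+m-1$.

Conversely, suppose $P\to0$ on $\Sigma$ along a sequence of $Q$-step schemes. The polynomial $\det(I-P)$ is a signed sum of minors of $P$, so it has degree at most $Q$. It is divisible by $\lambda^d$, because $P(0)=I$, and it tends to $1$ on $\Sigma$.

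Thus $Q\ge d$, and $\lambda^{-d}$ is a limit on $\Sigma$ of polynomials of degree at most $Q-d$. Their restrictions form a closed subspace of $\mathbb R^m$, so $\lambda^{-d}$ agrees on $\Sigma$ with one such polynomial $h$. Then $1-\lambda^dh$ has $m$ positive roots and at most $Q-d+2$ monomials. Descartes' rule of signs gives $m\le Q-d+1$.

Finally, if $P=0$ on $\Sigma$, the nonzero polynomial $\det P$ has $m$ roots of multiplicity at least $d$. Hence $Q\ge dm$. Averaging each coordinate separately attains this. This proves Theorem 3. ∎

## References

[1] A. Hashemi, A. Acharya, R. Das, H. Vikalo, S. Sanghavi, I. Dhillon. On the benefits of multiple gossip steps in communication-constrained decentralized optimization. arXiv:2011.10643, 2020.

[2] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

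[4] S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

[5] S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.

[6] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[7] T. Vogels, S. P. Karimireddy, M. Jaggi. Practical low-rank communication compression in decentralized deep learning. NeurIPS, 2020.

[8] L. Wang, Z. Ren, D. Yuan, G. Shi. Distributed solvers for network linear equations with scalarized compression. arXiv preprint, 2024.

[9] S. Sundaram, C. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. American Control Conference, 2007.

[10] A. Berahas, R. Bollapragada, N. Keskar, E. Wei. Balancing communication and computation in distributed optimization. arXiv:1709.02999, 2017.

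[11] S. Ren, N. Michelusi, E. Larsson. Budget-constrained multi-consensus decentralized gradient descent. arXiv:2610.08508, 2026.

[12] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, S. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! AISTATS, 2021.

[13] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.

[14] S. Kruglyak, V. Rabanovich, Yu. Samoĭlenko. On sums of projections. *Funct. Anal. Appl.* 36, 2002.

[15] P. Casazza, M. Fickus, D. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.* 30, 2011.

[16] A. Alekseev, E. Meinrenken, C. Woodward. Linearization of Poisson actions and singular values of matrix products. *Ann. Inst. Fourier* 51, 2001.

[17] J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: Finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.

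[18] P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[19] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[20] E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[21] G. Szegő. *Orthogonal Polynomials*, 4th ed., §1.21. AMS, 1975.

[22] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
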